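# Online List Scheduling on Parallel Machines under Adversarial Processing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated scheduling of $n$ jobs on $m\ge 2$ identical machines. The jobs have fixed, known weights $w_j\ge1$ of total $W$, and there are no precedence constraints. In each trial the player commits to a list of the jobs, an adversary sets their processing times in $[0,1]$, and the jobs are dispatched greedily in list order without preemption. The player then sees the processing times and pays the total weighted completion time. This loss is not linear in the processing times. We give a randomized polynomial-time algorithm whose expected total loss is at most $O(\log m)$ times that of the best fixed list in hindsight, plus $O(mnW\log m)$, for any number of trials. For polynomially bounded weights, it yields an $O(\log m)$-approximation of the best list for any explicitly given joint distribution of processing times. We also prove that, for every $\varepsilon>0$ and every sufficiently large fixed $m$, this offline problem is NP-hard to approximate within $(\log m)^{1/3-\varepsilon}$, even with unit weights. Thus, unless $\mathrm{NP}=\mathrm{RP}$, the best factor attainable in polynomial time is $(\log m)^{\Theta(1)}$.

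## 1 Introduction

A common way to run a batch of jobs on several machines is to keep them in a list and give the next job to whichever machine becomes free. This rule, Graham's list scheduling [10], needs no knowledge of the processing times. Its quality depends on the list. When the same jobs recur every day with varying processing times, one would like to learn a good list from experience.

Fujita, Hatano, Kijima and Takimoto [8] posed this learning problem for one machine. They allowed precedence constraints, obtained $(2-2/(n+1))$-regret $O(n^2\sqrt T)$, and asked about weighted completion times. Their method rests on the fact that the loss on one machine is an inner product. We consider the weighted problem on $m$ machines, without precedence constraints. Here the inner product is lost, and even the offline approximability has to be determined.

Formally, let $[n]$ be the set of jobs and let $2\le m<n$. Job $j$ has a known weight $w_j\ge1$, and $W=\sum_jw_j$. A *list* $\pi$ is a total order of $[n]$. Given a vector $\boldsymbol\ell$ of processing times, also called *lengths*, each job in turn is appended to a machine of least load. Job $j$ starts at some time $S_j$ and completes at $C_j=S_j+\ell_j$. The loss is
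$$f(\pi,\boldsymbol\ell)=\sum_j w_jC_j .$$
Let $\sigma_j$ be the total weight of $j$ and all jobs after it in $\pi$. For unit weights, $\boldsymbol\sigma$ is the permutation vector of [8], and $\sigma_j$ is the position of $j$ counted from the end.

On one machine, $f=\boldsymbol\sigma\cdot\boldsymbol\ell$. On two machines with unit weights, the unit vector $\boldsymbol e_i$ gives loss $1$ for every list, whereas $\boldsymbol e_i+\boldsymbol e_j$ gives loss $1+\min\{\sigma_i,\sigma_j\}$. So it matters which jobs are long on the same day.

In each trial $t=1,\dots,T$, (i) the player chooses a list $\pi_t$, (ii) the adversary reveals $\boldsymbol\ell_t\in[0,1]^n$, and (iii) the player pays $f(\pi_t,\boldsymbol\ell_t)$. The adversary may know the whole past, but not the player's random choices in trial $t$. We measure performance by
$$\alpha\text{-Regret}=\mathbb E\Big[\sum_{t=1}^T f(\pi_t,\boldsymbol\ell_t)-\alpha\min_\pi\sum_{t=1}^Tf(\pi,\boldsymbol\ell_t)\Big].$$

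We give a polynomial-time algorithm whose $\alpha$-regret is $O(mnW\log m)$ for some $\alpha=O(\log m)$ (Theorem 1). The factor does not depend on $n$, the weights or the processing times, and the additive term does not depend on $T$. For polynomially bounded weights, this gives an $O(\log m)$-approximation of the best list under an explicitly given distribution with arbitrary correlations (Corollary 1).

We then show that a power of $\log m$ is necessary. For every $\varepsilon>0$ and every sufficiently large fixed $m$, no polynomial-time algorithm has $\alpha$-regret $\mathrm{poly}(n)T^{1-\Omega(1)}$ with $\alpha=(\log m)^{1/3-\varepsilon}$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3). The exact exponent remains open.

Unlike the algorithm of [8], ours is randomized. This cannot be avoided: as $n$ grows, deterministic algorithms need a factor approaching $m+1$ (Proposition 1).

## 2 Related Research

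The general conversions from approximation algorithms to online algorithms [9, 13] require linear losses, so they do not apply here. Chen, Hatano and Takimoto [4] study a nonlinear scheduling objective, maximum tardiness, on one machine.

The closest learning problem is generalized min-sum set cover. Bansal, Gupta and Krishnaswamy [1] gave a constant-factor approximation for it, and Fotakis, Lianeas, Piliouras and Skoulakis [7] gave an online algorithm with factor about $28$. For unit weights and $0/1$ lengths with between $m$ and $2m-1$ ones, our loss is essentially their cover time, read from the end of the list. General lengths add a second effect: short jobs must share the machines that long jobs have left over. Because of this effect, our problem admits no factor independent of $m$, unless $\mathrm{NP}=\mathrm{RP}$.

In stochastic scheduling the processing times are independent with known distributions, and the benchmark is the best adaptive policy. The classical guarantees depend on the variances [16]. For unit weights, Im, Moseley and Pruhs [14] gave a list with ratio $O(\log^2n+m\log n)$. Gupta, Moseley and Zhou [11] gave a list with ratio $\tilde O(\sqrt m)$ for Bernoulli jobs, where $\tilde O$ hides powers of $\log n$. Hwang [12] gave a quasi-polynomial approximation scheme for Bernoulli jobs, and showed that lists lose $\Omega(\log n)$ against adaptive policies. These results use independence and a stronger benchmark, so they are incomparable with ours. Bosman et al. [2] allow correlated scenarios, but fix the assignment of jobs to machines in advance. We know of no earlier guarantee sublinear in $m$ for the best list under arbitrary correlations.

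We borrow several tools. Running one learner for each part of a schedule is due to Streeter and Golovin [18]. Knapsack-cover inequalities [3], with independent rounding at geometric scales, are used in [1]. Measuring a schedule by the free times of geometrically shrinking batches comes from [11], and the separate treatment of long jobs and short volume appears in [11, 14]. The new ingredients are the comparison lemma (Lemma 4) with its overload gains, and the reduction of Section 5.

## 3 Online Algorithm over the Lists

For a vector $\boldsymbol z$ and a set $A$, write $z(A)=\sum_{j\in A}z_j$, and let $\mathbf 1_A$ be the indicator vector of $A$. Put $L=\lceil\log_2W\rceil$ and $\Lambda=1+\lceil\ln m\rceil$. For $0\le k<L$, let
$$X_k=\{\boldsymbol x\in[0,1]^n:\ \boldsymbol w\cdot\boldsymbol x\le\Lambda2^k\}.$$

### 3.1 Main Structure

Algorithm 1 keeps a point $\boldsymbol x_k\in X_k$ for each *level* $k$. This point is a fractional choice of jobs to hold back until the last $O(\Lambda2^k)$ units of weight in the list.

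> **Algorithm 1** ListLearn
>
> 1. Let $\eta=1/(64m)$, and let $\boldsymbol x_k=\mathbf 0$ for $0\le k<L$.
> 2. For $t=1,\dots,T$:
>
>    (a) (Rounding) Let $q_{k,j}=\min\{1,16x_{k,j}\}$. Put $j$ into $R_k$ with probability $q_{k,j}$, independently for all $k<L$ and $j$. Let $R_L=[n]$ and $\lambda_j=\min\{k:j\in R_k\}$. Let $\pi_t$ list the jobs by non-increasing level $\lambda_j$, with ties broken by index.
>
>    (b) Observe $\boldsymbol\ell_t$ and pay $f(\pi_t,\boldsymbol\ell_t)$.
>
>    (c) (Gains) For each $k<L$, compute $\psi_k\ge0$ and $\boldsymbol g_k\ge\mathbf 0$ by Algorithm 2.
>
>    (d) (Projection) Replace each $\boldsymbol x_k$ by the Euclidean projection of $\boldsymbol x_k+\eta\boldsymbol g_k$ onto $X_k$.

The number $\psi_k$ estimates the delay arising at level $k$, and $\boldsymbol g_k$ records which jobs should have been held back to avoid it. They will satisfy
$$\boldsymbol g_k\cdot\boldsymbol x_k\le\psi_k/2,\qquad\|\boldsymbol g_k\|_2^2\le32m\,\psi_k.\tag{1}$$
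The analysis revolves around $\Psi=\sum_{k<L}2^k\psi_k$. We show that $\Psi$ controls the player's expected loss. We also show that every list either has loss comparable to $\Psi$ or collects large gains. The following standard bound for gradient ascent limits the second possibility. A subscript $t$ denotes the value in trial $t$.

**Lemma 1 (Cf. Zinkevich [19])** *Assume (1). For every $k<L$ and $\boldsymbol y\in X_k$,*
$$\sum_t\boldsymbol g_{t,k}\cdot\boldsymbol y\le\frac34\sum_t\psi_{t,k}+32mn.$$

*Proof.* Projection onto $X_k$ does not increase the distance to $\boldsymbol y$. Hence
$$\boldsymbol g_{t,k}\cdot(\boldsymbol y-\boldsymbol x_{t,k})\le\frac{\|\boldsymbol x_{t,k}-\boldsymbol y\|_2^2-\|\boldsymbol x_{t+1,k}-\boldsymbol y\|_2^2}{2\eta}+\frac\eta2\|\boldsymbol g_{t,k}\|_2^2 .$$
Summed over $t$, the first terms give at most $n/(2\eta)=32mn$. By (1), the last term is at most $\psi_{t,k}/4$, and $\boldsymbol g_{t,k}\cdot\boldsymbol x_{t,k}\le\psi_{t,k}/2$. ∎

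The *free time* of a sequence of jobs is the least machine load after they have been list scheduled. It is the start time of the next job, and it does not decrease as jobs are appended.

**Lemma 2** *(a) Deleting jobs from a sequence does not increase its free time. (b) A sequence containing $m$ jobs of length at least $\tau$ has free time at least $\tau$.*

*Proof.* (a) Deleting a job amounts to setting its length to zero. Suppose one sorted load vector is coordinatewise at most another. This remains true after adding $a$ and $a'\ge a$ to their respective first entries and sorting again. The claim follows by induction.

(b) Either the $m$ jobs occupy all machines, or two of them share a machine. In the latter case the second starts at time at least $\tau$. ∎

## 4 Construction of the Gains and Analysis of Rounding

In Sections 4.1–4.3 we fix a trial and drop the subscript $t$. Let $U_k=\{j:\lambda_j\ge k\}$, which is a prefix of the player's list. Let $\beta_k$ be the $m$-th largest length in $U_k$, or $0$ if $|U_k|<m$. Both are determined by $R_0,\dots,R_{k-1}$.

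### 4.1 The Gain Vectors

Delay has two causes. Either $m$ long jobs *block* all machines, or short jobs *overload* the machines that the long jobs leave free. Algorithm 2 tests for both.

> **Algorithm 2** Gains at level $k$
>
> 1. (Blocking) Let $B_k(\tau)=\{j\in[n]:\ell_j>\tau,\ q_{k,j}<1\}$. Call $\tau$ *safe* if
> $$q_k(B_k(\tau))\ge6\,(|B_k(\tau)|-m+1).$$
> Let $\gamma_k$ be the least safe element of $\{0,\ell_1,\dots,\ell_n\}$. If $\gamma_k=0$, put $\boldsymbol g_k'=\mathbf 0$. Otherwise put
> $$B_k=\{j:\ell_j\ge\gamma_k,\ q_{k,j}<1\},\qquad r_k=|B_k|-m+1,\qquad\boldsymbol g_k'=\frac{\gamma_k}{r_k}\mathbf 1_{B_k}.$$
> 2. (Overload) Let $P_k=\{j\in U_k:q_{k,j}<1\}$. For $\tau>\beta_k$, let
> $$A_k(\tau)=\{j\in P_k:\ell_j>\tau\},\qquad V_k(\tau)=\{j\in P_k\cap R_{k+1}:\ell_j\le\tau\},$$
> $$\kappa_k(\tau)=m-|A_k(\tau)|+q_k(A_k(\tau)).$$
> Call $\tau$ *overloaded* if $\ell(V_k(\tau))>4\tau\kappa_k(\tau)$. Let $\tau_k$ be the largest overloaded number $2^i>\beta_k$ with $i\in\mathbb Z$. If there is none, put $\tau_k=0$ and $\boldsymbol g_k''=\mathbf 0$. Otherwise write $A_k,V_k,\kappa_k$ for the values at $\tau_k$, and put
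> $$\boldsymbol g_k''=\frac{\tau_k}{\kappa_k}\mathbf 1_{A_k}+\frac{\tau_k}{\ell(V_k)}\sum_{j\in V_k}\ell_j\boldsymbol e_j .$$
> 3. Output $\psi_k=\gamma_k+\tau_k$ and $\boldsymbol g_k=\boldsymbol g_k'+4\boldsymbol g_k''$.

The procedure is well defined. The largest length is safe. If $\gamma_k>0$, then $B_k=B_k(\tau)$ for the preceding candidate $\tau$, which is not safe. Therefore
$$q_k(B_k)<6r_k\quad\text{and}\quad r_k\ge1 .$$
For $\tau>\beta_k$ we have $|A_k(\tau)|\le m-1$, so $\kappa_k(\tau)\ge1$. An overloaded $\tau$ satisfies $\ell_j\le\tau<n\ell_j$ for some $j$, so only $O(n\log n)$ powers of two need to be tested. Note that Step 2 does not use $R_k$.

**Lemma 3** *The output of Algorithm 2 satisfies (1).*

*Proof.* On $B_k\cup P_k$ we have $x_{k,j}=q_{k,j}/16<1/16$. Hence $\boldsymbol g_k'\cdot\boldsymbol x_k\le6\gamma_k/16$. Since $q_k(A_k)\le\kappa_k$, we also have $\boldsymbol g_k''\cdot\boldsymbol x_k\le\tau_k/16+\tau_k/16$. This proves the first inequality.

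Next, $\|\boldsymbol g_k'\|_2^2=\gamma_k^2(r_k+m-1)/r_k^2\le m\gamma_k$. If $A_k\ne\emptyset$ then $\tau_k<1$, so $A_k$ contributes at most $(m-1)\tau_k$ to $\|\boldsymbol g_k''\|_2^2$. The entries on $V_k$ are at most $1/4$ and sum to $\tau_k$, so they contribute at most $\tau_k/4$. Thus $\|\boldsymbol g_k\|_2^2\le2m\gamma_k+32m\tau_k$. ∎

### 4.2 Comparison with a Fixed List

Let $\pi^*$ be any list, with vector $\boldsymbol\sigma$. Represent it at level $k$ by
$$y_{k,j}=\begin{cases}\min\{1,\,2^k/\sigma_j\}&\text{if }\sigma_j\le m2^k,\\0&\text{otherwise.}\end{cases}$$
The intervals $(\sigma_j-w_j,\sigma_j]$ are disjoint, so
$$\boldsymbol w\cdot\boldsymbol y_k\le\int_0^{m2^k}\min\{1,2^k/s\}\,ds=2^k(1+\ln m).$$
Hence $\boldsymbol y_k\in X_k$. This is the only source of the factor $\log m$.

The tail $2^k/\sigma_j$ is needed because $\pi^*$ may run short jobs cheaply far ahead of level $k$, while many machines are still free. The tail lets us bound the number of those machines.

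**Lemma 4 (Comparison Lemma)** *For every list $\pi^*$ and every outcome of the rounding,*
$$\Psi\le14f(\pi^*,\boldsymbol\ell)+\sum_{k<L}2^k\,\boldsymbol g_k\cdot\boldsymbol y_k .$$

*Proof.* All start and completion times in this proof refer to $\pi^*$. Write $f^*=f(\pi^*,\boldsymbol\ell)$, and let $N(\theta)$ be the total weight of the jobs with $C_j>\theta$. Then $f^*=\int_0^\infty N(\theta)\,d\theta$. Jobs start in list order, so
$$S_j>\theta\ \Longrightarrow\ \sigma_j\le N(\theta).\tag{2}$$
Let $\theta_k=\min\{\theta\ge0:N(\theta)\le2^k\}$. Then
$$\sum_{k\ge0}2^k\theta_k=\int_0^\infty\sum_{k\ge0:\,2^k<N(\theta)}2^k\,d\theta\le2f^*.\tag{3}$$

*Blocking.* We claim that
$$\gamma_k\le\theta_k+\boldsymbol g_k'\cdot\boldsymbol y_k.\tag{4}$$
Assume $\gamma_k>0$. If at least $r_k$ jobs of $B_k$ have $\sigma_j\le2^k$, then $\boldsymbol g_k'\cdot\boldsymbol y_k\ge\gamma_k$. Otherwise at least $m$ jobs of $B_k$ have $\sigma_j>2^k$. The last of them completes at time at least $\gamma_k$, and by Lemma 2(b) so does every later job. Hence $N(\theta)>2^k$ for $\theta<\gamma_k$, which gives $\theta_k\ge\gamma_k$.

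*Overload.* Let $K$ be the set of levels with $\tau_k>4\boldsymbol g_k''\cdot\boldsymbol y_k$ and $\tau_k>2\theta_k$. Every other level satisfies
$$\tau_k\le2\theta_k+4\boldsymbol g_k''\cdot\boldsymbol y_k.\tag{5}$$
By (3), (4) and (5), it remains to prove
$$\sum_{k\in K}2^k\tau_k\le8f^*.\tag{6}$$

Fix $k\in K$, and let $V_k'=\{j\in V_k:\sigma_j>2^k\}$. From $\boldsymbol g_k''\cdot\boldsymbol y_k<\tau_k/4$ we get
$$y_k(A_k)<\kappa_k/4,\qquad\ell(V_k')>\tfrac34\ell(V_k)>3\tau_k\kappa_k .$$
Say that $j$ *runs* at $\theta$ if $S_j\le\theta<C_j$. We claim that, for $\theta<\tau_k$,
$$\#\{j\notin A_k:j\text{ runs at }\theta\}\le2\kappa_k\max\{1,N(\theta)/2^k\}.\tag{7}$$
Put $s=\max\{2^k,N(\theta)\}$. If $s>m2^k$, the right side exceeds $m$ and (7) is trivial. Suppose $s\le m2^k$. A job of $A_k$ is longer than $\theta$, so if it does not run at $\theta$, it has not started. By (2), such a job has $\sigma_j\le s$, and so $y_{k,j}\ge2^k/s$. There are therefore at most $\kappa_ks/(4\cdot2^k)$ such jobs. The left side of (7) is at most this number plus $m-|A_k|\le\kappa_k$, which proves (7).

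At time $\theta_k$, all jobs of $V_k'$ have started, by (2). By (7), at most $2\kappa_k$ of them are still running, and each has length at most $\tau_k$. So the set $V_k''=\{j\in V_k':C_j\le\theta_k\}$ satisfies $\ell(V_k'')\ge\tau_k\kappa_k$.

We now charge only the second half $I_j=[S_j+\ell_j/2,\,C_j)$ of each job. This prevents different levels from overcharging the same moment. Define
$$v_k(\theta)=\#\{j\in V_k'':\theta\in I_j\},\qquad M(\theta)=\#\{j\in[n]:\theta\in I_j\}.$$
Then $\int v_k(\theta)\,d\theta\ge\tau_k\kappa_k/2$.

Suppose $v_k(\theta)>0$. Then $\theta<\theta_k$, so $N(\theta)>2^k$ and $2\theta<\tau_k$. Every job counted by $M(\theta)$ runs at $\theta$ and has length at most $2\theta$. It therefore lies outside $A_k$, and (7) gives
$$2^k/\kappa_k\le2N(\theta)/M(\theta).$$
Moreover, $j\in V_k$ implies $\lambda_j\in\{k,k+1\}$. So each job lies in at most two of the sets $V_k$, and $\sum_{k\in K}v_k(\theta)\le2M(\theta)$. Consequently,
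$$\sum_{k\in K}2^k\tau_k\le2\int_0^\infty\sum_{k\in K}\frac{2^k}{\kappa_k}v_k(\theta)\,d\theta\le8\int_0^\infty N(\theta)\,d\theta .$$
This is (6). ∎

### 4.3 Rounding

**Lemma 5** *Fix $\boldsymbol\ell$ and the points $\boldsymbol x_k\in X_k$. The rounded list $\pi$ satisfies*
$$\mathbb E f(\pi,\boldsymbol\ell)\le4608\,\Lambda\,(\boldsymbol w\cdot\boldsymbol\ell+\mathbb E\Psi).$$

*Proof.* Let $F_k$ be the free time of the prefix $U_k$, with $F_{L+1}=0$.

*Step 1: start times.* Let $F_k^{-j}$ be the free time of $U_k\setminus\{j\}$, taken in list order. It is independent of $\lambda_j$, and it is at most $F_k$ by Lemma 2(a). If $\lambda_j=k$, then $S_j\le F_k^{-j}$. Also, $\sum_jw_j\Pr[\lambda_j=k]\le16\Lambda2^k$ for every $k\le L$. Hence
$$\mathbb E\sum_jw_jS_j\le16\Lambda\sum_{k=0}^L2^k\,\mathbb EF_k.\tag{8}$$

*Step 2: the delay caused by one level.* Fix $k<L$ and $\tau>\beta_k$. Since $U_{k+1}=P_k\setminus R_k$, at least
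$$D=m-|A_k(\tau)|+|A_k(\tau)\cap R_k|\ge1$$
machines receive no job of $U_{k+1}$ longer than $\tau$. After $U_{k+2}$ has been scheduled, each of these machines has load at most $F_{k+2}+\tau$. The jobs of level $k+1$ that they then receive belong to $V_k(\tau)$. Averaging over these machines gives
$$F_{k+1}-F_{k+2}\le\tau+\ell(V_k(\tau))/D.$$

Condition on all sets except $R_k$. Then $D=d+Y$, where $d\ge1$ is fixed and $Y$ is a sum of independent Bernoulli variables. If $\mu=\mathbb EY$, then $d+\mu=\kappa_k(\tau)$. We have $1/D\le1/d$, and for $\mu>0$,
$$\mathbb E\frac1D\le\int_0^1\mathbb Ez^Y\,dz\le\int_0^1e^{-\mu(1-z)}\,dz\le\frac1\mu .$$
So $\mathbb E[1/D]\le2/\kappa_k(\tau)$. If $\tau$ is not overloaded, the conditional expectation of $F_{k+1}-F_{k+2}$ is therefore at most $9\tau$.

If $\tau_k>0$, take $\tau=2\tau_k$. If $\tau_k=0<\beta_k$, take the power of two in $(\beta_k,2\beta_k]$. If both vanish, let $\tau\to0$ through powers of two. None of these choices is overloaded, and none depends on $R_k$. We obtain $\mathbb E[F_{k+1}-F_{k+2}]\le18\,\mathbb E[\tau_k+\beta_k]$. Hence
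$$\sum_{k=1}^L2^k\,\mathbb EF_k\le\sum_{k<L}2^{k+2}\,\mathbb E[F_{k+1}-F_{k+2}]\le72\sum_{k<L}2^k\,\mathbb E[\tau_k+\beta_k].\tag{9}$$

*Step 3: blocking.* The number $\gamma_k$ is not random. Let $B=B_k(\gamma_k)$ and $r=|B|-m+1$. If $\beta_{k+1}>\gamma_k$, then at least $m$ jobs of $B$ lie outside $R_k$. This requires $r\ge1$ and $|B\cap R_k|<r$.

Since $\gamma_k$ is safe, $|B\cap R_k|$ has mean $\mu\ge6r$, and its variance is at most $\mu$. For $r\ge1$, Chebyshev's inequality gives
$$\Pr[\,|B\cap R_k|<r\,]\le\frac{\mu}{(5\mu/6)^2}<\frac14.$$
This event is independent of $\beta_k$, and $\beta_{k+1}\le\beta_k$ always. So $\mathbb E\beta_{k+1}\le\gamma_k+\mathbb E\beta_k/4$. Multiplying by $2^{k+1}$, summing and rearranging, we get
$$\sum_{k<L}2^k\,\mathbb E\beta_k\le2\beta_0+4\sum_{k<L}2^k\gamma_k.\tag{10}$$

Both $F_0$ and $\beta_0$ are at most $\boldsymbol w\cdot\boldsymbol\ell$. By (8), (9) and (10),
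$$\mathbb Ef(\pi,\boldsymbol\ell)\le\boldsymbol w\cdot\boldsymbol\ell+16\Lambda\,(145\,\boldsymbol w\cdot\boldsymbol\ell+288\,\mathbb E\Psi),$$
and the lemma follows. ∎

### 4.4 Main Result

**Theorem 1** *For $m\ge2$ identical machines and fixed, known weights $w_j\ge1$ of total $W$, ListLearn has the following properties.*

1. *For some $\alpha=O(\log m)$, its $\alpha$-regret is $O(mnW\log m)$ for every $T$.*
2. *It uses $O(n^2\log n\log W)$ arithmetic operations per trial.*

*Proof.* Fix an outcome of all trials. Let $\pi^*$ be the best list in hindsight, and let $\mathrm{OPT}$ be its total loss. Sum Lemma 4 over the trials, and apply Lemma 1 to each $\boldsymbol y_k$. Since $\sum_{k<L}2^k<2W$,
$$\sum_t\Psi_t\le14\,\mathrm{OPT}+\frac34\sum_t\Psi_t+64mnW .$$
Thus $\sum_t\Psi_t\le56\,\mathrm{OPT}+256mnW$. Also $\sum_t\boldsymbol w\cdot\boldsymbol\ell_t\le\mathrm{OPT}$. Applying Lemma 5 in each trial, conditionally on the past and on $\boldsymbol\ell_t$, gives
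$$\mathbb E\sum_tf(\pi_t,\boldsymbol\ell_t)\le4608\,\Lambda\,\big(57\,\mathbb E[\mathrm{OPT}]+256mnW\big).$$

At each level, Algorithm 2 tests $O(n\log n)$ thresholds in $O(n)$ operations each. The set $X_k$ is a box cut by one halfspace, so projection onto it takes $O(n\log n)$ operations by sorting. ∎

We have not optimized the constants. The stored numbers can be kept short by rounding each coordinate down to a multiple of $1/(4t^2)$ after trial $t$. This keeps $\boldsymbol x_k$ in $X_k$. It adds at most $\sum_t2n/(4t^2)<n$ to the telescoping sum in Lemma 1, so it at most doubles the additive term.

Let *Best List* be the following offline problem. The input is a distribution $\mathcal D$ on $\mathbb Q_{\ge0}^n$, given by its support and probabilities. The goal is a list minimizing $\mathbb E_{\boldsymbol\ell\sim\mathcal D}f(\pi,\boldsymbol\ell)$.

**Corollary 1** *Best List has a randomized algorithm with expected approximation ratio $O(\log m)$, running in time polynomial in the input size and $W$.*

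*Proof.* Discard the zero vector. Replace each $\boldsymbol\ell$ by $\boldsymbol\ell/\|\boldsymbol\ell\|_\infty$, with probability proportional to $\mathcal D(\boldsymbol\ell)\|\boldsymbol\ell\|_\infty$. Since $f$ is homogeneous in $\boldsymbol\ell$, this scales the costs of all lists by the same factor. The optimum is now at least $1$.

Run ListLearn on $T=\lceil mnW\rceil$ independent samples, and output $\pi_t$ for a uniformly random $t$. By Theorem 1, the expected cost is at most $\alpha$ times the optimum plus $O(\log m)$. ∎

## 5 Lower Bound

All weights in this section are $1$. We first treat deterministic algorithms, using the standard adversary for list problems (cf. [6]).

**Proposition 1** *If $\alpha<(m+1)n/(n+m^2)$, every deterministic algorithm has $\alpha$-regret linear in $T$.*

*Proof.* Give length $1$ to the first $m$ jobs of $\pi_t$ and length $0$ to the rest. The player pays $n$. In a uniformly random list, the expected number of jobs after the last unit job is $(n-m)/(m+1)$. Its expected loss is therefore $m+(n-m)/(m+1)=(n+m^2)/(m+1)$ per trial, and some fixed list does at least as well. ∎

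The proof also works for $m=1$, where the threshold is the factor $2-2/(n+1)$ of [8].

We turn to randomized polynomial-time algorithms. A *projection game* consists of a bipartite multigraph on $V\cup U$ and a map $\phi_e:[q]\to[q]$ for each edge. Its *value* is the largest fraction of edges $e=(v,u)$ with $\phi_e(a(v))=b(u)$, over all labelings $a:V\to[q]$ and $b:U\to[q]$. Smaller alphabets can be padded to $[q]$.

**Theorem 2 (Minzer and Zheng [15])** *For every $\varepsilon>0$, every sufficiently large power of two $q$, and every $\delta>0$, it is NP-hard to distinguish projection games with alphabet size $q$ and value at least $1-\delta$ from those with value at most $q^{-(1-\varepsilon)}$.*

We may regard a game as a distribution on triples $(v,u,\phi)$ in which $|V|=|U|=N$ and both $v$ and $u$ are uniform. To arrange this, give each vertex one copy per incident edge. Then draw a uniform edge and uniform copies of its two ends. The value is unchanged, because a labeling of the copies is a randomized labeling of the original game. By duplicating edges, we may assume that $N$ exceeds any given constant.

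### 5.1 The Construction

Let $G\le q$ be a sufficiently large integer, and put
$$J=qG,\qquad M=2^Jq^2G,\qquad\Delta=JNM.$$
Let $m\ge qM$ be any fixed number of machines. For each $i\in[J]$ we create three kinds of jobs:

- *Label jobs* $(i,v,a,c)$, for $v\in V$, $a\in[q]$, $c\in[M]$. The $M$ jobs with the same $(i,v,a)$ form a *bundle*.
- *Witness jobs* $(i,u,b,c)$, for $u\in U$, $b\in[q]$, $c\in[M]$.
- A *reserve* $Z_i$ of $2^iq\Delta$ jobs.

There is also a common *pool* of $m\Delta$ jobs. We define two distributions of lengths. Jobs that are not mentioned have length $0$, and all random subsets are uniform.

**Distribution $\mathcal D_1$.** Draw $(i,v)$ uniformly. Give length $1$ to the $qM$ label jobs of $(i,v)$ and to a random set of $m-1-(q-1)M$ pool jobs. There are $m-1+M$ unit jobs in all.

**Distribution $\mathcal D_2$.** Draw $(i,v,a)$ uniformly, and give length $1$ to its bundle. Give length $M$ to the following $m-1$ *long* jobs:

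- $G$ witnesses. Choose a random $G$-subset of $[M]$. For each $c$ in it, independently draw $(u,\phi)$ from the game conditioned on $v$, and take $(i,u,\phi(a),c)$.
- A random set of $k_i=2^iq^2G\le M$ jobs from $Z_i$.
- A random set of $m-1-G-k_i$ pool jobs.

The first distribution forces some label jobs of most pairs $(i,v)$ to come late. The second makes a late bundle expensive unless enough long jobs come later still. Consistent witnesses achieve this cheaply. Reserve jobs do not, because all $J$ reserves compete for the same late positions.

Let $\mathrm{wait}=\sum_jS_j$, and define
$$\Phi(\pi)=\mathbb E_{\mathcal D_1}[\mathrm{wait}]+\frac{qG}{M}\,\mathbb E_{\mathcal D_2}[\mathrm{wait}].$$
Write $\mathrm{Last}(s)$ for the set of the last $s$ jobs of a list.

**Lemma 6** *If the game has value at least $1-1/G^2$, some list has $\Phi\le14\Delta$.*

*Proof.* Fix optimal labelings $a^*,b^*$. Call the jobs $(i,v,a^*(v),c)$ and $(i,u,b^*(u),c)$ *chosen*. There are $\Delta$ chosen jobs of each kind.

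Build the list from its end towards its front. Place the chosen witnesses, and then the chosen label jobs. For $i=1,\dots,J$, place $Z_i$ and then the unchosen label jobs with index $i$. All other jobs go at the front. There are $q\Delta$ label jobs in total, so those with index $i$ lie in $\mathrm{Last}(2^{i+1}q\Delta)$.

Under $\mathcal D_1$, only $m-1$ unit jobs can precede $\mathrm{Last}(2\Delta)$, so all jobs outside it start at time $0$. There are fewer than $2m$ unit jobs, so every job starts by time $1$. Hence $\mathrm{wait}\le2\Delta$.

Under $\mathcal D_2$, suppose that the bundle lies in $\mathrm{Last}(s)$ and that at least $d-1$ long jobs follow all of it, where $1\le d\le M$. We claim that
$$\mathrm{wait}\le2sM/d.\tag{11}$$
Jobs outside $\mathrm{Last}(s)$ start at time $0$. Let $d'-1\ge d-1$ be the exact number of long jobs following the bundle. Once the bundle has been scheduled, at least $d'$ machines hold no long job. By the greedy rule, each of them has load at most $1+M/d'$. The remaining long jobs miss one of these machines. So every start time is at most $1+M/d'\le2M/d$, which proves (11).

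For an unchosen bundle, take $s=2^{i+1}q\Delta$ and $d=k_i$. This gives $\mathrm{wait}\le4\Delta M/(qG)$.

A chosen bundle is drawn with probability $1/q$, and given this event $v$ is still uniform. By a union bound, all $G$ witnesses are then chosen except with probability $1/G$. Apply (11) with $s=2\Delta$, taking $d=G$ if they are all chosen and $d=1$ otherwise. The conditional expectation of $\mathrm{wait}$ is at most $8\Delta M/G$.

Altogether $\mathbb E_{\mathcal D_2}[\mathrm{wait}]\le12\Delta M/(qG)$, and so $\Phi\le14\Delta$. ∎

**Lemma 7** *If the game has value at most $1/G^2$, every list has*
$$\Phi\ge\Delta\Big(\frac{G}{2432\,p^2}-1\Big),\qquad\text{where }p=\lceil\log_2G\rceil+7 .$$

*Proof.* We may assume that $\Phi\le G\Delta$.

*Step 1: many label jobs lie in one window.* Suppose that a pair $(i,v)$ has fewer than $M/2$ label jobs in $\mathrm{Last}(8G\Delta)$. Under $\mathcal D_1$, the expected number of unit pool jobs in this set is at most $8G\le M/4$. So, with probability at least $1/2$, the set contains fewer than $M$ unit jobs. Then at least $m$ unit jobs precede it, and $\mathrm{wait}\ge8G\Delta$ by Lemma 2(b). Since $\mathbb E_{\mathcal D_1}[\mathrm{wait}]\le G\Delta$, at most a quarter of the pairs are of this kind.

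Since $\Delta=JNM$, at most a quarter of the pairs have more than $M/4$ label jobs in $\mathrm{Last}(\Delta/16)$. So at least half of the pairs have at least $M/4$ label jobs in $\mathrm{Last}(8G\Delta)\setminus\mathrm{Last}(\Delta/16)$.

This range is covered by $p$ *windows* $\mathrm{Last}(s)\setminus\mathrm{Last}(s/2)$, where $s/\Delta$ is a power of two and $\Delta/8\le s\le16G\Delta$. For a given window, let $\nu_{i,v,a}$ be the number of jobs of bundle $(i,v,a)$ in it, and let $\nu_{i,v}=\min\{M,\sum_a\nu_{i,v,a}\}$. By averaging, some window satisfies
$$\mathbb E_{i,v}[\nu_{i,v}]\ge M/(8p).$$
Fix this window and its $s$.

*Step 2: the waiting time they cause.* Under $\mathcal D_2$, let $d$ be one plus the number of long jobs in $\mathrm{Last}(s)$. Let $F$ be the free time of the jobs preceding $\mathrm{Last}(s/2)$. We claim that $F\ge\nu_{i,v,a}/d-1$.

This is clear if $F\ge M$. Otherwise, the $m-d$ long jobs preceding the window occupy distinct machines, and these machines receive no job of the window. The $\nu_{i,v,a}$ unit jobs of the window thus start by time $F$ on the other $d$ machines. This gives $\nu_{i,v,a}\le d(F+1)$, as claimed.

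We have $\mathrm{wait}\ge sF/2$. Put $\bar d_{i,v}=\max_a\mathbb E[d\mid i,v,a]$. Jensen's inequality gives
$$\mathbb E_{\mathcal D_2}[\mathrm{wait}]\ge\frac s{2q}\Big(\mathbb E_{i,v}\Big[\frac{\nu_{i,v}}{\bar d_{i,v}}\Big]-q\Big).$$
By the Cauchy–Schwarz inequality and $\nu_{i,v}\le M$, we have $(\mathbb E\nu)^2\le M\,\mathbb E[\nu/\bar d]\,\mathbb E\bar d$. Hence
$$\mathbb E_{\mathcal D_2}[\mathrm{wait}]\ge\frac s{2q}\Big(\frac M{64p^2\,\mathbb E\bar d}-q\Big).\tag{12}$$

*Step 3: few long jobs come late.* We bound the contribution of each kind of long job to $\mathbb E\bar d$.

Pool jobs contribute at most $ms/(m\Delta)=s/\Delta$.

For a given $i$, reserve jobs contribute $(qG/\Delta)\,|Z_i\cap\mathrm{Last}(s)|$. The reserves are disjoint and $J=qG$, so the average over $i$ is at most $s/\Delta$.

For the witnesses, let $a_i(v)$ attain the maximum in $\bar d_{i,v}$, and let
$$H_{i,c}(u)=\{b:(i,u,b,c)\in\mathrm{Last}(s)\}.$$
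The witnesses contribute $G\cdot\Pr[\phi(a_i(v))\in H_{i,c}(u)]$, where $i$ and $c$ are uniform and $(v,u,\phi)$ is drawn from the game. Since $u$ is uniform, $\mathbb E|H_{i,c}(u)|\le s/\Delta$. So $\Pr[|H_{i,c}(u)|>G]\le s/(G\Delta)$.

For fixed $i$ and $c$, label each $v$ by $a_i(v)$, and label each $u$ by a random element of $H_{i,c}(u)$ when this set is nonempty. As the value of the game is at most $1/G^2$,
$$\Pr\big[\phi(a_i(v))\in H_{i,c}(u)\text{ and }|H_{i,c}(u)|\le G\big]\le1/G .$$
So the witnesses contribute at most $s/\Delta+1$.

In total, $\mathbb E\bar d\le2+3s/\Delta\le19s/\Delta$. Substituting into (12),
$$\Phi\ge\frac{G\Delta}{2432\,p^2}-\frac{qGs}{2M}.$$
The last term is at most $8qG^2\Delta/M\le\Delta$. ∎

### 5.2 Hardness

**Theorem 3** *For every $\varepsilon\in(0,1/3)$ and every sufficiently large fixed $m$, the following hold for unit weights.*

1. *Best List is NP-hard to approximate within $(\log m)^{1/3-\varepsilon}$.*
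2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized online algorithm running in time $\mathrm{poly}(n,T)$ has $\alpha$-regret at most $\mathrm{poly}(n)\,T^{1-c}$ with $\alpha=(\log m)^{1/3-\varepsilon}$ and a constant $c>0$.*

*Proof.* For a power of two $q$, let $G=\lfloor q^{(1-\varepsilon)/2}\rfloor$. Take the largest such $q$ with $2^{qG}q^3G\le m$. Then $m\ge qM$, and maximality gives $\log m=O(q^{(3-\varepsilon)/2})$. Since $(1-\varepsilon)/(3-\varepsilon)>1/3-\varepsilon/2$, we have
$$G/\log^2G\ge(\log m)^{1/3-\varepsilon/2}$$
for large $m$. By Theorem 2 with $\delta=1/G^2$, it is NP-hard to distinguish the hypotheses of Lemmas 6 and 7.

Mix $\mathcal D_1$ and $\mathcal D_2$ with odds $1:qG/M$, and divide all lengths by $M$. For fixed $m$, the resulting distribution has polynomial support and can be written down in polynomial time. Up to a common factor, the expected loss of a list is $\Phi$ plus the contribution of the processing times themselves. That contribution is at most $2m+qGm$, which is at most $\Delta$ for large $N$.

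By Lemmas 6 and 7, the optimal costs in the two cases are separated by a factor $\Omega(G/\log^2G)$. For large $m$, this exceeds $2(\alpha+1)$, where $\alpha=(\log m)^{1/3-\varepsilon}$. Part 1 follows.

For part 2, run the online algorithm on $T$ independent samples. Evaluate the expected loss of every $\pi_t$ exactly, and keep the best list. The optimum is at least $1/M$, so a polynomial $T$ makes the average regret at most the optimum. By Markov's inequality, the list found is within a factor $2(\alpha+1)$ of optimal with probability at least $1/2$. This decides the gap problem with one-sided error. ∎

The reduction uses Theorem 2 only for its parameters. With Raz's parallel repetition theorem [17] in its place, the same proof gives hardness $(\log m)^{\Omega(1)}$. Hardness within a fixed constant was already implied by the min-sum set cover results of [5]; the point of Theorem 3 is that the factor must grow with $m$.

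## 6 Conclusion

For independent jobs in the scheduling sense, that is, without precedence constraints, and with fixed known weights, a list for $m$ identical machines can be learned in polynomial time within a factor $O(\log m)$ of the best list in hindsight. The processing times may be adversarial. Unless $\mathrm{NP}=\mathrm{RP}$, the factor cannot be reduced to $(\log m)^{1/3-\varepsilon}$ for large $m$.

Two questions remain. The first is the correct exponent of $\log m$, which lies between $1/3$ and $1$. The second is the effect of precedence constraints on several machines. Our rounding holds jobs back independently of one another, so it does not respect such constraints.
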